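\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\D}{\mathsf{D}}
\newcommand{\FO}{\mathcal{L}_{FO}}
\newcommand{\LK}{\mathcal{L}_{K}}
\newcommand{\LD}{\mathcal{L}^{*}_{DK}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\new}{\mathbf{new}\ }
\newcommand{\up}{\mathsf{up}}
\newcommand{\down}{\mathsf{down}}
\newcommand{\ite}{\mathsf{ite}}
\newcommand{\get}{\mathsf{get}}
\newcommand{\Grow}{\mathsf{Grow}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Th}{\mathrm{Th}}

\title{Expressive Power and the Limits of First-Order Verification for Knowledge-Based Programs with Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of First-Order Verification for Knowledge-Based Programs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Belardinelli, Boureanu, Malvone and Rajaona verify loop-free knowledge-based programs by translating a program-epistemic logic into first-order logic. We determine how far this extends to loops. We assume their perfect-recall semantics, at least two agents, and a data domain in a finite signature with equality and two distinct constants. We show that one loop with quantifier-free tests on knowledge can express any computably enumerable disjunction of first-order formulas, uniformly over all such domains. It follows that a domain has first-order weakest preconditions for all programs if and only if it is finite or $\omega$-categorical. In particular, arithmetic, which suffices for classical loops, does not suffice here. On every domain, partial correctness lies exactly one Turing jump above the first-order theory, so no domain admits a computable translation. The full logic with loops is as expressive as first-order logic with finitely nested computably enumerable disjunctions. Over arithmetic, its validity problem has degree $\mathbf{0}^{(\omega^2)}$.
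\end{abstract}

\section{Introduction \& Preliminaries}

A knowledge-based program may test what its agents know, and each test changes what they know next. We study what happens when this interaction is repeated in a loop. We first recall the two lines of work that lead to the question.

\paragraph{\bf First-Order Verification of Knowledge-Based Programs.}
In the framework of Belardinelli et al.~\cite{BBMR22}, variables range over a first-order domain, each variable is visible to a group of agents, and agents remember what they have seen. Their main theorem translates a dynamic epistemic logic for these programs into first-order logic over the same domain, so that verification can be left to an SMT solver. The theorem holds for every domain, but only for programs without loops. Its authors expect that the loop approximations of Gorogiannis et al.~\cite{GRB17} can be carried over.

\paragraph{\bf Loops and Expressive Domains.}
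For classical programs, loops do not prevent an exact translation. Over arithmetic, one can code a finite execution by a number and compute a first-order weakest precondition~\cite{Cook,HKT}. Cook calls a domain \emph{expressive} when such formulas exist. For a wide range of classical languages, the expressive domains are those in which programs reach boundedly many values, and those that define enough arithmetic to evaluate expressions~\cite{Lipton,Hungar}. Thus the undecidability of verification does not settle whether the translation of~\cite{BBMR22} extends to loops: its target logic may be undecidable too.

\paragraph{\bf Our Work: Loops with Tests on Knowledge.}
We show that a single loop can evaluate \emph{all} first-order formulas of its domain. The program has finitely many variables and no quantifiers, and the domain need not have any means of coding tuples. The storage is supplied by perfect recall. We arrange the indistinguishability relations of two agents as the tree of tuples of data values. Tests on knowledge then move values along this tree and evaluate quantifiers.

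\paragraph{\bf Contributions.}
Throughout, there are at least two agents, and the domain has a finite signature with equality and two distinct constants.
\begin{enumerate}
\item We add iteration to the logic and programs of~\cite{BBMR22} (Sections~\ref{sec:logic} and~\ref{sec:prog}). We prove that the conditions under which a one-loop program can terminate are exactly the computably enumerable (c.e.) disjunctions of first-order formulas. The full logic, where program formulas may also be announced, is equivalent to first-order logic with finitely nested c.e.\ disjunctions (Section~\ref{sec:trans}).
\item We prove that a first-order translation exists exactly over the finite and the $\omega$-categorical domains (Section~\ref{sec:limits}).
\item We prove that, on every domain, partial correctness is many-one equivalent to the complement of the jump of the first-order theory. Hence no translation is computable, and every sound, effective approximation by first-order conditions is incomplete (Section~\ref{sec:limits}).
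\item Over linear or full arithmetic, we locate the logic at level $\omega^2$ of the hyperarithmetical hierarchy. We also give an infinite instance of Cheryl's birthday puzzle in which repeating Albert's first announcement defines arithmetical truth (Section~\ref{sec:cases}).
\end{enumerate}

\section{Logical Languages $\LD$ and $\I$}\label{sec:logic}

We present the program-epistemic logic and the infinitary logic that will turn out to match it.

\subsection{Syntax of $\LD$ and $\I$}

\paragraph{\bf Domains, agents and variables.}
Fix a finite signature with equality and constants $0,1$. A \emph{domain} $\D$ is a structure for this signature in which $0\neq1$. We write $\FO$ for the first-order formulas, $\pi$ for a quantifier-free formula, $e$ for a term, and $\Th(\D)$ for the set of sentences true in $\D$. Definability is always without parameters.

The set $Ag$ of agents is finite and contains two distinct agents $a_0,a_1$. Each variable $x_G$ carries the group $G\subseteq Ag$ of its observers, and there are infinitely many variables for each $G$. A variable is \emph{hidden} if $G=\emptyset$.

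\begin{definition}
The formulas of $\LD$ are
\[
\alpha ::= \pi \mid \neg\alpha \mid \alpha\wedge\alpha \mid K_a\alpha \mid [\alpha]\alpha \mid \forall x_G\cdot\alpha \mid \square_P\alpha ,
\]
where $P$ is a program (Section~\ref{sec:prog}). The formulas without $\square_P$ form $\LK$.
\end{definition}
We use the duals $\exists$, $\langle\beta\rangle$ and $\Diamond_P$, and write $K_i$ for $K_{a_i}$. The free variables of a formula include the free variables of its programs, whether read or assigned.

\begin{definition}
Let $\I_0=\FO$. The logic $\I_{k+1}$ is first-order logic over the signature of $\I_k$, extended as follows. For each $n\ge0$ and each index of a c.e.\ set $S$ of $\I_k$-formulas with free variables among $x_1,\dots,x_n$, there is a new $n$-ary relation symbol, interpreted as the disjunction $\bigvee S$. We put $\I=\bigcup_k\I_k$.
\end{definition}
We write $J_\kappa$ for the new symbol whose level, arity and index are coded by the number $\kappa$. Formulas of $\I$ are thus finite strings. A c.e.\ set is always given to an algorithm by an index. Observers play no role in $\I$.

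\subsection{Semantics of $\LD$}

\paragraph{\bf Epistemic models.}
A \emph{model} $M$ over a finite set $V$ of variables has a set of worlds, a valuation $V\to\D$ at each world, and an equivalence relation $\approx_a$ for each agent. Worlds related by $\approx_a$ must agree on the variables that $a$ observes. We call the classes of $\approx_a$ the \emph{$a$-classes}.

Let $\phi\in\I$ have its free variables in $V$. The worlds of the \emph{initial model} $\sem{\phi}$ are the valuations of $V$ that satisfy $\phi$. Two of them are related by $\approx_a$ iff they agree on the variables that $a$ observes.

\paragraph{\bf Updates.}
We use three operations on models.
\begin{itemize}
\item $M|\beta$ is the restriction of $M$ to the worlds where $\beta$ holds.
\item $M+z_G$, for a fresh $z_G$, has the worlds $(s,d)$ with $s$ in $M$ and $d\in\D$, and $z_G$ has value $d$ there. We put $(s,d)\approx_a(s',d')$ iff $s\approx_a s'$ and, in case $a\in G$, also $d=d'$.
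\item $M[x_G:=e]$ has the same worlds as $M$, and $x_G$ takes the old value of $e$. For $a\in G$, each $a$-class is split according to this value. The other relations are unchanged.
\end{itemize}
Each world of an updated model comes from one world of $M$, its \emph{origin}. No update merges classes, which expresses perfect recall.

\begin{definition}
Truth at a world $s$ of $M$ is given by the usual clauses for $\pi,\neg,\wedge$, and by
\begin{alignat*}{2}
(M,s)&\models K_a\alpha &&\ \text{ iff }\ (M,s')\models\alpha\text{ for all }s'\approx_a s,\\
(M,s)&\models[\beta]\alpha &&\ \text{ iff }\ (M,s)\not\models\beta\text{ or }(M|\beta,s)\models\alpha,\\
(M,s)&\models\forall z_G\cdot\alpha &&\ \text{ iff }\ (M+z_G,(s,d))\models\alpha\text{ for all }d\in\D .
\end{alignat*}
Bound variables are renamed to be fresh. We write $M\models\alpha$ if $\alpha$ holds at every world. The clause for $\square_P$ is in Definition~\ref{def:box}.
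\end{definition}

\section{Programming Language $\mathcal{C}^*$}\label{sec:prog}

Our only addition to the language of~\cite{BBMR22} is the Kleene star.

\begin{definition}
The programs of $\mathcal C^*$ are
\[
P ::= \beta? \mid x_G:=e \mid \new z_G\cdot P \mid P;P \mid P\sqcup P \mid P^* \qquad(\beta\in\LK).
\]
A test is \emph{basic} if its formula is $\pi$, $K_i\pi$ or $\neg K_i\pi$, with $i\in\{0,1\}$. A program is \emph{simple} if it has the form $\new\bar z\cdot(\pi?;B^*;\pi'?)$, where $B$ is star-free and has only basic tests.
\end{definition}
As usual, $\mathbf{while}\ \beta\ \mathbf{do}\ P$ stands for $(\beta?;P)^*;\neg\beta?$, and $\mathbf{skip}$ for $\top?$.

\paragraph{\bf Relational semantics for $\mathcal C^*$.}
A \emph{step} is a test, an assignment, or a declaration $\new z_G$. A \emph{path} is a finite sequence of steps. The paths of a program are obtained by reading it as a regular expression. A path of $\new z_G\cdot P$ is the declaration followed by a path of $P$, with the declared variable renamed afresh each time. The three kinds of step act on models by the three updates above. So a path $\rho$ turns $M$ into a model $M^\rho$, each of whose worlds has an origin in $M$.

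\begin{definition}\label{def:box}
$(M,s)\models\square_P\alpha$ iff $(M^\rho,s')\models\alpha$ for every path $\rho$ of $P$ and every world $s'$ of $M^\rho$ with origin $s$.
\end{definition}

We need the standard invariance under bounded morphisms~\cite{BRV}.

\begin{lemma}\label{lem:inv}
Let $\eta$ map the worlds of $M$ to worlds of $M'$. Suppose that $\eta$ preserves the values of the free variables of $\alpha$. Suppose also that, whenever $K_a$ occurs in $\alpha$ or in its tests, $\eta$ maps the $a$-class of each $s$ onto the $a$-class of $\eta(s)$. Then $(M,s)\models\alpha$ iff $(M',\eta(s))\models\alpha$.
\end{lemma}
\begin{proof}
We use induction on the length of $\alpha$, tests included. The cases $\pi,\neg,\wedge,K_a$ are immediate. If the same update is applied to both models, we obtain another map with the stated properties. For a test, it is the restriction of $\eta$, by the induction hypothesis for the tested formula. For a declaration, it is $\eta\times\mathrm{id}$, which also preserves the new variable. For an assignment, it is $\eta$ itself, since $\eta$ preserves the assigned value. Each of these maps sends the worlds with origin $s$ onto those with origin $\eta(s)$. This gives the cases $[\beta]$ and $\forall$, and, by iteration along a path, the case $\square_P$. \qed
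\end{proof}

\begin{remark}
In~\cite{BBMR22}, an assignment saves the old value in a fresh variable, and a choice forms a disjoint union marked by a public variable. Formulas never mention these variables. We keep only their effect on the relations, and we treat the components of the union separately. By Lemma~\ref{lem:inv}, this does not change truth values. Our $P^*$ is the public choice among $\mathbf{skip},P,(P;P),\dots$
\end{remark}

\paragraph{\bf Weakest preconditions of paths.}
For single steps, we take the equations of~\cite{BBMR22}, with $z_G$ fresh in the last one:
\begin{gather*}
wp(\beta?,\alpha)=[\beta]\alpha,\qquad wp(\new z_G,\alpha)=\forall z_G\cdot\alpha,\\
wp(x_G:=e,\alpha)=\forall z_G\cdot[z_G=e]\,\alpha[x_G\backslash z_G].
\end{gather*}
The substitution also renames $x_G$ inside programs. For a path, $wp$ is defined by composition. Then $wp(\rho,\alpha)$ holds at $(M,s)$ iff $\alpha$ holds at all worlds of $M^\rho$ with origin $s$. For tests and declarations this is the definition of truth. For assignments, $(M+z_G)|(z_G=e)$ is isomorphic to $M[x_G:=e]$ once we drop the old $x_G$ and rename $z_G$ to $x_G$.

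\section{Translating between $\LD$ and $\I$}\label{sec:trans}

The translation from $\LD$ to $\I$ is a direct extension of~\cite{BBMR22}. For the converse, we evaluate formulas on an abstract machine, and then simulate that machine by a knowledge-based program. All constructions in this section depend on the signature only, and are correct for every domain.

\subsection{From $\LD$ to $\I$}

\begin{proposition}\label{prop:upper}
Let $\phi\in\I_j$, and let $\alpha\in\LD$ contain $k$ program modalities, both with free variables in $V$. One can compute $\tau(\phi,\alpha)\in\I_{j+k}$, with free variables in $V$, such that for all $s\in\sem\phi$,
\[
(\sem\phi,s)\models\alpha\quad\text{iff}\quad s\models\tau(\phi,\alpha).
\]
If $\phi\in\FO$ and $\beta\in\LK$, then $\Diamond_P\beta$ is equivalent on $\sem\phi$ to a c.e.\ disjunction of first-order formulas.
\end{proposition}
\begin{proof}
Let $\tau(\phi,\cdot)$ fix each $\pi$ and commute with $\neg$ and $\wedge$. Put
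\begin{align*}
\tau(\phi,K_a\alpha)&=\forall\mathbf n\cdot(\phi\to\tau(\phi,\alpha)),\\
\tau(\phi,[\beta]\alpha)&=\tau(\phi,\beta)\to\tau(\phi\wedge\tau(\phi,\beta),\alpha),\\
\tau(\phi,\forall z\cdot\alpha)&=\forall z\cdot\tau(\phi,\alpha),\\
\tau(\phi,\square_P\alpha)&=\neg\textstyle\bigvee\{\neg\tau(\phi,wp(\rho,\alpha))\mid\rho\text{ a path of }P\}.
\end{align*}
Here $\mathbf n$ lists the variables of $V$ that $a$ does not observe, and in the third line $z$ is added to $V$. The recursion is on the number of program modalities and then on length. It is well founded because $wp(\rho,\alpha)$ has as many program modalities as $\alpha$. By the same induction, the set in the last line is c.e., with an index that we can compute, and the level is at most $j+k$.

Correctness also follows by this induction. We use that $\sem\phi|\beta=\sem{\phi\wedge\tau(\phi,\beta)}$, that $\sem\phi+z$ is the initial model of $\phi$ over $V\cup\{z\}$, and the property of $wp$ above. The last line gives the final assertion. \qed
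\end{proof}

\subsection{A Machine on the Tree of Tuples}

\paragraph{\bf Nodes and stores.}
Let $T$ be the set of finite sequences over $\D$, with empty sequence $\varepsilon$. The \emph{children} of $u$ are the sequences $ud$ with $d\in\D$. Let $u[j]$ be the entry $j$ places before the last one, so that $u[0]$ is the last entry. We put $u[j]=0$ if $j\ge|u|$.

Fix a tuple $\bar x$ of \emph{input variables}. These have the same values at all nodes. A read-only variable $v$ has value $u[0]$ at $u$. The machine also has \emph{registers}, and a \emph{store} gives each register $r$ a value $r(u)\in\D$ at each node $u$.

\paragraph{\bf Instructions.}
An instruction updates one register at all nodes simultaneously.
\begin{itemize}
\item $r:=\ite(\pi,e,e')$ writes $e$ where $\pi$ holds and $e'$ elsewhere. Here $\pi,e,e'$ mention only inputs, registers and $v$.
\item $\down(r)$ gives each node the old value at its parent, and gives the root $0$.
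\item $\up(r)$ writes $1$ at the nodes that have a child with $r=1$, and $0$ elsewhere.
\end{itemize}
Plain assignments $r:=e$ are of the first kind. We abbreviate $\ite(\pi,1,0)$ to $\one(\pi)$.

\paragraph{\bf Node formulas.}
A \emph{node formula} is a formula of $\I$ whose free variables are inputs or belong to a separate list $y_0,y_1,\dots$ At a node $u$, the variable $y_j$ denotes $u[j]$. We collect all the symbols $J_\kappa$ of $\I_k$ in one set of nodes. Let $U_k$ consist of the nodes that satisfy
\begin{equation}\label{eq:U}
y_0=1\wedge\dots\wedge y_{\kappa-1}=1\wedge y_\kappa=0\wedge J_\kappa(y_{\kappa+n},\dots,y_{\kappa+1})
\end{equation}
for some $J_\kappa$ of $\I_k$, where $n$ is its arity. So $U_0=\emptyset$. A node determines $\kappa$ in~\eqref{eq:U} uniquely. Hence, for $J_\kappa$ in $\I_k$ and every $u$,
\begin{equation}\label{eq:lookup}
u\,d_1\cdots d_n\,0\,1^\kappa\in U_k\quad\text{iff}\quad J_\kappa(d_1,\dots,d_n).
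\end{equation}

Fix $k$ and two registers $o$ and $t$. A word of instructions \emph{computes} a node formula $\psi$ if it leaves the characteristic function of $\psi$ in $t$, whenever it starts with the characteristic function of $U_k$ in $o$. This must hold for all domains, all input values and all initial contents of the other registers.

\begin{lemma}\label{lem:compile}
There is a finite set $\Sigma$ of instructions such that, from each node formula $\psi\in\I_k$, one can construct a word $w_\psi\in\Sigma^*$ that computes $\psi$.
\end{lemma}
\begin{proof}
Write $\psi$ as $Q_1z_1\cdots Q_qz_q\,\mu$, where $\mu$ is in disjunctive normal form and has unnested atoms. That is, its atoms are $\xi=\xi'$, $F(\bar\xi)=\xi$, $R(\bar\xi)$ or $J_\kappa(\bar\xi)$, with variables as arguments; constants count as nullary functions $F$. Obtain $\mu'$ from $\mu$ by simultaneously replacing each $y_j$ by $y_{j+q}$ and each $z_i$ by $y_{q-i}$. Then $\psi$ holds at $u$ iff
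\[
Q_1d_1\cdots Q_qd_q:\quad\mu'\text{ holds at }ud_1\cdots d_q .
\]

\emph{Loading.} An input, $0$ or $1$ is loaded into a register $r$ by one assignment. The variable $y_j$ is loaded by $r:=v$ followed by $j$ copies of $\down(r)$.

\emph{Atoms of the signature.} Load the arguments into registers $r_1,r_2,\dots$ and store the truth value in a register $b$, for instance by $b:=\one(R(r_1,r_2))$. As the signature is finite, finitely many registers and instructions suffice.

\emph{Atoms $J_\kappa(\xi_1,\dots,\xi_n)$.} Extend the arguments by one $0$ and then $\kappa$ copies of $1$, to get a list $\xi_1,\dots,\xi_m$. Let $\xi^{+i}$ be $y_{j+i}$ if $\xi$ is $y_j$, and $\xi$ otherwise. Execute $b:=o$ and then, for $i=m,\dots,1$,
\[
\text{load $\xi_i^{+i}$ into $r_1$};\qquad b:=\one(b=1\wedge v=r_1);\qquad\up(b).
\]
The value loaded at $ud_1\cdots d_i$ is $\xi_i(u)$, so round $i$ selects the child with $d_i=\xi_i(u)$. By induction, after round $i$ we have
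\[
b(ud_1\cdots d_{i-1})=o\bigl(ud_1\cdots d_{i-1}\,\xi_i(u)\cdots\xi_m(u)\bigr)
\]
for all $u,d_1,\dots,d_{i-1}$. By~\eqref{eq:lookup}, $b$ finally holds the truth value of the atom.

\emph{Connectives and quantifiers.} Evaluate $\mu'$ one literal at a time, accumulating the current conjunction in a register $b'$ and the disjunction in $t$. Then treat $Q_q,\dots,Q_1$ in this order. For $\exists$, execute $\up(t)$. For $\forall$, execute $t:=\one(t=0)$, then $\up(t)$, then $t:=\one(t=0)$.

The instructions used come from a finite set that does not depend on $\psi$. \qed
\end{proof}

A program can generate only a regular set of instruction words. The next lemma shows that this is enough, because the tree can also hold counters.

\begin{lemma}\label{lem:regular}
From a c.e.\ set $S\subseteq\I_k$ of node formulas, one can construct a regular language $L_S$ over a finite set of instructions with two properties. Every formula of $S$ is computed by a word of $L_S$, and every word of $L_S$ computes a formula of $S\cup\{\bot\}$.
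\end{lemma}
\begin{proof}
We use the universality of two-counter machines~\cite{Minsky,HU} in the following form. Add to $\Sigma$ letters that increment, decrement, or assert to be zero, each of two counters. Call a word \emph{legal} if, starting from zero counters, it never decrements a zero counter and all its assertions hold. From a c.e.\ language $L\subseteq\Sigma^*$, one can construct a regular language $R$ such that $L$ is obtained from the legal words of $R$ by erasing the added letters. Take $L=\{w_\psi\mid\psi\in S\}$.

We implement the added letters with registers that do not occur in $\Sigma$. A register $c$ \emph{represents} $n$ if it is the characteristic function of $\{u\mid u[n]=1\}$. The instruction $c:=\one(v=1)$ makes it represent $0$. Since $(ud)[n+1]=u[n]$ and $\varepsilon[n]=0$, the instruction $\down(c)$ turns $n$ into $n+1$, and $\up(c)$ turns $n+1$ into $n$.

To test for zero, execute
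\[
m_0:=\one(c=0);\quad m_1:=c;\quad\up(m_0);\quad\up(m_1),
\]
and let $Z$ be the formula $m_0=1\wedge m_1=1$. If $n=0$, the children $u0$ and $u1$ differ on $c$, so $Z$ holds at every node. If $n>0$, all children of a node agree on $c$, so $Z$ holds nowhere.

Replace an increment by $\down(c)$. Replace an assertion by the test followed by $ok:=\one(ok=1\wedge Z)$. Replace a decrement by the test followed by $ok:=\one(ok=1\wedge\neg Z)$ and $\up(c)$. Start every word by setting $ok:=1$ and making both counters represent $0$, and end it with $t:=\one(t=1\wedge ok=1)$. Applied to $R$, this yields a regular language $L_S$.

Along a legal word, $ok$ stays $1$, and the result computes the same formula as the underlying $w_\psi$. Along an illegal word, the first violation sets $ok$ to $0$ everywhere for good, and the result computes $\bot$. \qed
\end{proof}

\subsection{Running the Machine in an Epistemic Model}

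From now on, the registers, $v$, and two further variables $p,\ell$ are hidden variables, distinct from the inputs. Let $T_N$ be the set of sequences of length at most $N$. The \emph{family} of $u\in T_N$ consists of $u$ and its children in $T_N$.

\begin{definition}
A \emph{tree model of depth $N$} is a model whose worlds can be identified with $T_N$ so that:
\begin{itemize}
\item the $a_0$-classes are the families of the nodes of even length;
\item the $a_1$-classes are $\{\varepsilon\}$ and the families of the nodes of odd length;
\item at $u$, we have $v=u[0]$ and $p=|u|\bmod2$, while $\ell$ is $1$ if $|u|=N$ and $0$ otherwise;
\item each input has the same value at all worlds.
\end{itemize}
Nothing is required of other variables or other agents.
\end{definition}
The instructions make sense on $T_N$ too, where nodes of length $N$ have no children.

\begin{lemma}\label{lem:instr}
Each instruction is implemented by a program with one path and only basic tests. On a tree model, this path leaves exactly one world with each origin, preserves the relations, and changes the store as the instruction prescribes.
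\end{lemma}
\begin{proof}
For $r:=\ite(\pi,e,e')$, take
\[
\new z_\emptyset\cdot\bigl(((\pi\wedge z=e)\vee(\neg\pi\wedge z=e'))?;\ r:=z\bigr).
\]
One copy of each world survives. No relation changes, since $z$ and $r$ are hidden. This works in any model and for any hidden $r$.

For the other instructions, let $z_i$ be observed by $a_i$ alone, and put
\[
\get_i(\pi,e)\ =\ K_i(\pi\to z_i=e)?;\ \neg K_i(\neg\pi\wedge z_i\ne0)? .
\]
Assume that, within each $a_i$-class $C$, the term $e$ is constant on the worlds satisfying $\pi$. Declaring $z_i$ replaces $C$ by the $a_i$-classes $C\times\{d\}$, and each of the two tests keeps or deletes such a class as a whole. If $C$ contains a $\pi$-world, the first test selects the value of $e$ at that world, and the second succeeds. Otherwise, the first test succeeds and the second selects $d=0$. So exactly one copy of $C$ survives. As no other agent observes $z_i$, the result is the original model with the selected value in $z_i$.

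Now consider
\[
\new z_0\cdot\Bigl(\get_0(\pi_0,e);\ \new z_1\cdot\bigl(\get_1(\pi_1,e);\ r:=\ite(\pi,z_0,z_1)\bigr)\Bigr).
\]
For $\up(r)$, let $\pi_i$ be $p\neq i\wedge r=1$, let $e$ be $1$, and let $\pi$ be $p=0$. A node of parity $i$ then reads $z_i$. Its $a_i$-class is its own family, in which the $\pi_i$-worlds are its children with $r=1$.

For $\down(r)$, let $\pi_i$ be $p=i$, let $e$ be $r$, and let $\pi$ be $p=1$. Each $a_i$-class has at most one $\pi_i$-world, so the assumption on $e$ holds. A node of parity $1-i$ reads $z_i$. Unless it is the root, its $a_i$-class is the family of its parent, and the parent is the $\pi_i$-world there. The root reads $z_1=0$. \qed
\end{proof}

A path is finite, so it can build only finitely many levels of the tree. We reserve a register $h$ to tell old nodes from newly built ones.

\begin{lemma}\label{lem:grow}
There is a program $\Grow$ with basic tests and the following property. On a tree model of even depth $N$, each of its paths yields a tree model of even depth $N'\ge N$ with the same inputs, and every such $N'$ occurs. In each result, the node $u\in T_N$ is the unique world that has origin $u$ and satisfies $h=1$.
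\end{lemma}
\begin{proof}
For $j\in\{0,1\}$, let $g,z,z'$ be observed by $a_j$ alone, and let $G_j$ be
\begin{align*}
\new g,z,z'\cdot\bigl(\,&((g=0\wedge z=0\wedge z'=0)\vee(g=1\wedge\ell=1\wedge z'=v))?;\\
&v:=\ite(g=1,z,v);\ \ p:=\ite(g=1,j,p);\\
&h:=\ite(g=1,0,h);\ \ \ell:=g\,\bigr).
\end{align*}
Run $G_j$ on a tree model of depth $n$, where $j=(n+1)\bmod2$. Every node $u$ keeps one copy with $g=0$, which we identify with $u$. Every leaf $u$ also has, for each $d\in\D$, one copy with $g=1$ and $z=d$, which we identify with $ud$. So the worlds form $T_{n+1}$.

Agent $a_{1-j}$ observes none of the new variables. Her class of a leaf $u$ was $\{u\}$, and becomes the family of $u$ in $T_{n+1}$. Her other classes contain no leaves and are unchanged.

Agent $a_j$ keeps his classes on the old nodes, and separates these from the new nodes by $g$. If he confuses $ud$ with $u'd'$, then $d=d'$ by $z$, and $u[0]=u'[0]$ by $z'$. Moreover, he confused the leaves $u,u'$ before, so they are equal or siblings. Hence $u=u'$, and each new node forms an $a_j$-class by itself.

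The assignments give $v,p,\ell$ the required values, and set $h=0$ at the new nodes. Therefore $\Grow=(h:=1;(G_1;G_0)^*)$ is as claimed. \qed
\end{proof}
This is where we use perfect recall. The variables $g,z,z'$ go out of scope, but the distinctions that they created remain.

A formula $\Theta$ \emph{recognises} a set $S$ of node formulas if, in every tree model $M$ of even depth that interprets its free variables, $(M,u)\models\Theta$ iff $u$ satisfies some formula of $S$. In particular, the initial contents of the registers must not matter.

\begin{proposition}\label{prop:rec}
From a c.e.\ set $S\subseteq\I_k$ of node formulas, one can construct $\Theta\in\LD$ that recognises $S$. It mentions only the knowledge of $a_0,a_1$, and its free variables are inputs, registers, or among $v,p,\ell$.
\end{proposition}
\begin{proof}
Choose the registers so that $h$ and a further register $f$ do not occur in $L_S$. In a regular expression for $L_S$, replace each instruction $\iota$ by the program for $\iota;\up(f)$ from Lemma~\ref{lem:instr}. Use $\top?$ for the empty word and $\bot?$ for the empty language. Call the result $E$, and put
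\[
\Run\ =\ f:=1;\ E;\ (t=1\wedge f=1\wedge h=1)? .
\]

\emph{Claim.} Let $M'$ be a tree model of depth $N'$ in which $o$ is the characteristic function of $U_k\cap T_{N'}$. Then $(M',u)\models\Diamond_{\Run}\top$ iff $h(u)=1$ and some word of $L_S$ of length at most $N'-|u|$ computes a formula true at $u$.

To see this, extend the store to $T$, keeping $o$ the characteristic function of $U_k$. Execute a word of $L_S$ on $T$, and the corresponding path of $f:=1;E$ on $M'$. After $n$ letters, $f(u)=1$ holds exactly when $|u|+n\le N'$. At these nodes, the two executions agree on the registers of $L_S$. This follows by induction on $n$, because the effect of an instruction at a node depends only on that node, its parent and its children. The claim follows.

We now argue by induction on $k$. If $k=0$, then $U_0=\emptyset$, and we take
\begin{equation}\label{eq:base}
\Theta=\Diamond_{\Grow;\,o:=0;\,\Run}\top .
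\end{equation}
If $k>0$, replace $J_\kappa$ in~\eqref{eq:U} by each of its disjuncts in turn, for all $J_\kappa$ of $\I_k$. This gives a c.e.\ set of node formulas of $\I_{k-1}$ whose disjunction defines $U_k$. Let $\Theta'$ recognise this set, and take
\[
\Theta=\Diamond_{\Grow}\ \exists z_\emptyset\cdot\bigl\langle(\Theta'\wedge z=1)\vee(\neg\Theta'\wedge z=0)\bigr\rangle\,\Diamond_{o:=z;\,\Run}\top .
\]
By Lemma~\ref{lem:inv}, applied to the projection that forgets $z$, declaring $z$ does not affect the truth of $\Theta'$. So the announcement keeps exactly one copy of each node, and $z$ becomes the characteristic function of $U_k$. The programs inside $\Theta'$ serve only to determine its truth value, and do not alter this model.

In both cases, $\Run$ starts in a model to which the claim applies, and its depth $N'$ can be made arbitrarily large. By Lemma~\ref{lem:grow}, the final test of $h$ ensures that we are still at the node $u$ where $\Theta$ is evaluated. Hence $\Theta$ holds at $u$ iff some word of $L_S$ computes a formula true at $u$. By Lemma~\ref{lem:regular}, this means that $u$ satisfies some formula of $S$. \qed
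\end{proof}

\subsection{From $\I$ to $\LD$}

It remains to start the construction in an arbitrary model.

\begin{theorem}[Main result]\label{thm:main}
The following hold for every domain, every model $M$ over variables that include $\bar x$, and every world $s$.
\begin{enumerate}
\item[(a)] From a c.e.\ set $S$ of first-order formulas with free variables in $\bar x$, one can construct a simple program $P_S$ such that
\[
(M,s)\models\Diamond_{P_S}\top\quad\text{iff}\quad s\models\textstyle\bigvee S .
\]
\item[(b)] From $\psi(\bar x)\in\I$, one can construct $\alpha_\psi\in\LD$ such that $(M,s)\models\alpha_\psi$ iff $s\models\psi$.
\end{enumerate}
Neither construction depends on the domain or on $M$. Hence, by Proposition~\ref{prop:upper}, $\LD$ and $\I$ define the same sets of worlds in initial models, and the translations in both directions are computable.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:rec} with inputs $\bar x$ to $S$, or to $\{\psi\}$, and let $\bar r$ list the registers of the resulting $\Theta$. Let $\bar x'$ be fresh variables observed by $a_0$ and $a_1$. Consider
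\[
\exists\bar x',v,p,\ell,\bar r\cdot\langle\pi_{\mathrm{init}}\rangle\,\Theta,\qquad
\pi_{\mathrm{init}}=(\bar x'=\bar x\wedge v=0\wedge p=0\wedge\ell=1\wedge\bar r=\bar0).
\]
After the announcement, one copy of each world remains. The worlds with the same inputs as $s$ form a submodel closed under $\approx_{a_0}$ and $\approx_{a_1}$, since both agents observe $\bar x'$. The free variables of $\Theta$ are constant on this submodel. Lemma~\ref{lem:inv} applies to its inclusion in the whole model, and to its collapse onto a tree model of depth $0$. So the displayed formula holds at $s$ iff $\Theta$ holds at the root of that tree model. This proves (b).

In case (a), $\Theta$ is given by~\eqref{eq:base}. Its program is a regular expression over finitely many star-free programs with basic tests. We merge its loops in the standard way~\cite{Folk}. Take a finite automaton for the expression, and code its states by tuples of $0$s and $1$s, stored in fresh hidden variables $\bar q$. Let $B$ be the choice, over all transitions from a state $c$ to a state $c'$ with label $Q$, of $(\bar q=c)?;Q;\bar q:=c'$. Put
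\[
P_S=\new\bar x',v,p,\ell,\bar r,\bar q\cdot\bigl((\pi_{\mathrm{init}}\wedge\bar q\text{ is initial})?;\ B^*;\ (\bar q\text{ is final})?\bigr),
\]
where we take the automaton to have one initial state. After the first test, $\bar q$ always has the same value in all worlds. So a path either empties the model or follows an accepting run of the automaton. Hence $\Diamond_{P_S}\top$ is equivalent to the formula displayed first. \qed
\end{proof}

\section{Limits of First-Order Verification}\label{sec:limits}

The translation of~\cite{BBMR22} provides an equivalent first-order formula, and an algorithm that finds it. We examine the two separately.

\paragraph{\bf Existence of a translation.}
Call $\D$ \emph{expressive} if, for all $\phi\in\FO$ and $\alpha\in\LD$, the set of worlds of $\sem\phi$ that satisfy $\alpha$ is first-order definable. We use the Ryll-Nardzewski theorem~\cite[Thm.~7.3.1]{Hodges}: $\D$ is finite or has an $\omega$-categorical theory iff, for each $n$, only finitely many subsets of $\D^n$ are first-order definable.

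\begin{theorem}\label{thm:cat}
For every domain $\D$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\D$ is finite or $\Th(\D)$ is $\omega$-categorical.
\item[(ii)] $\D$ is expressive.
\item[(iii)] For every simple $P$, the set of worlds of $\sem\top$ that satisfy $\square_P\bot$ is first-order definable.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (i), every union of definable subsets of $\D^n$ is a finite union. By induction on $k$, each formula of $\I_k$ is then equivalent in $\D$ to a first-order formula. Proposition~\ref{prop:upper} gives (ii), and (iii) is a special case of (ii).

Suppose that (i) fails, and fix $n$ such that $\D^n$ has infinitely many definable subsets. Let $\bar x,\bar z$ be $n$-tuples of variables. List all first-order formulas in $\bar x$ effectively as $\psi_0,\psi_1,\dots$, and all those in $\bar x,\bar z$ as $\chi_0,\chi_1,\dots$ Put
\[
\delta_i(\bar x,\bar z)=\neg(\psi_i(\bar x)\leftrightarrow\psi_i(\bar z))\wedge\bigwedge_{i'<i}(\psi_{i'}(\bar x)\leftrightarrow\psi_{i'}(\bar z)).
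\]
The $\delta_i$ define pairwise disjoint sets, and infinitely many of these are nonempty. Indeed, suppose that all were empty from $i_0$ on. Then tuples that agree on $\psi_0,\dots,\psi_{i_0-1}$ would agree on all formulas, and $\D^n$ would have finitely many definable subsets.

Let $\sigma_{i,j}$ be a first-order sentence saying that exactly $j$ of $\delta_0,\dots,\delta_{i-1}$ define nonempty sets. The set
\[
S=\{\delta_i\wedge\sigma_{i,j}\wedge\neg\chi_j\mid i,j\in\mathbb N\}
\]
is c.e. Given $j$, let $\delta_i$ define the $(j+1)$-st nonempty set. On that set, $\bigvee S$ agrees with $\neg\chi_j$. So no $\chi_j$ is equivalent to $\bigvee S$, and (iii) fails for $P_S$ by Theorem~\ref{thm:main}. \qed
\end{proof}

For example, $(\mathbb Q,<,0,1)$ is expressive, whereas linear arithmetic, full arithmetic and the real field are not. The first part of the proof also shows that, over an expressive domain, $\square_P\alpha$ is equivalent on $\sem\phi$ to a conjunction of finitely many $wp(\rho,\alpha)$. So all loops can be translated only if all loops can be unrolled. The classical alternative, coding executions in arithmetic, disappears.

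\paragraph{\bf Computability of a translation.}
The \emph{partial correctness problem} $\mathrm{PC}(\D)$ is the set of triples $(\phi,P,\alpha)$ with $\phi\in\FO$, $\alpha\in\LK$ and $\sem\phi\models\square_P\alpha$. The \emph{jump} $A'$ of a set $A$ is the halting problem for machines with oracle $A$. Every set that is c.e.\ in $A$ is many-one reducible to $A'$, and the complement of $A'$ is not c.e.\ in $A$~\cite{Rogers}.

\begin{theorem}\label{thm:jump}
For every domain $\D$, the set $\mathrm{PC}(\D)$ is many-one equivalent to the complement of $\Th(\D)'$. The lower bound holds already for triples $(\top,P,\bot)$ with $P$ simple.
\end{theorem}
\begin{proof}
A triple fails iff, for some path $\rho$ of $P$, the existential closure of $\phi\wedge\neg\tau(\phi,wp(\rho,\alpha))$ belongs to $\Th(\D)$. So the failing triples are c.e.\ in $\Th(\D)$.

Conversely, regard oracle queries as sentences. Given $n$, enumerate the halting computations of the $n$-th oracle machine on input $n$, under all possible sequences of oracle answers. For each computation, form the conjunction of the sentences answered ``yes'' and the negations of those answered ``no''. These conjunctions form a c.e.\ set $S_n$, uniformly in $n$. We have $n\in\Th(\D)'$ iff some member of $S_n$ is true in $\D$. By Theorem~\ref{thm:main}, this holds iff $(\top,P_{S_n},\bot)\notin\mathrm{PC}(\D)$. \qed
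\end{proof}

\begin{corollary}
On no domain can $\mathrm{PC}(\D)$ be enumerated with an oracle for $\Th(\D)$. In particular, it has no computable reduction to first-order validity in $\D$. Every sound proof system whose finite proofs can be checked with this oracle misses a valid triple $(\top,P,\bot)$ with $P$ simple.
\end{corollary}
The corollary does not rule out the sound approximations anticipated in~\cite{BBMR22}. It shows that they are incomplete on each domain, even with a perfect first-order solver.

\paragraph{\bf Necessity of the hypotheses.}
The corollary fails on some domains if we remove either the tests on knowledge or the second agent. These are two of the features that~\cite{BBMR22} added to~\cite{GRB17}. Let $\mathfrak N=(\mathbb N,0,1,+,\times,<)$.

\begin{proposition}
In each of the following cases, one can compute from $\phi\in\FO$ and $\alpha\in\LD$ a first-order formula equivalent to $\alpha$ on $\sem\phi$:
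\begin{enumerate}
\item[(a)] the domain is $\mathfrak N$, and all tests in $\alpha$ are first-order;
\item[(b)] the domain is a fixed finite one, and $\alpha$ and its tests use $K_a$ for one agent $a$ only.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Call a model \emph{arithmetical} if its worlds are numbers and its set of worlds, relations and valuations are given by formulas of arithmetic. Up to coding, $\sem\phi$ is such a model. By induction on $\alpha$, we compute an arithmetical definition of its truth set in any arithmetical model $M$. Only the case $\square_P\alpha$ needs an argument.

A \emph{run} consists of a world, a path of $P$, and a list of values for the declarations on that path. The successive valuations of a run are computable from these data and the initial valuation. Its tests are renamings of finitely many first-order formulas, so the set of runs that pass all their tests is arithmetical. These runs are the worlds of the disjoint union of the $M^\rho$. An agent confuses two runs iff they have the same path, she confuses their origins, and she observes the same values along both. So this union, restricted to the variables of $M$, is an arithmetical model with a computable origin map. Apply the induction hypothesis and Lemma~\ref{lem:inv}.

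(b) The \emph{type} of $(M,s)$ is the valuation at $s$ together with the set of valuations in its $a$-class. By Lemma~\ref{lem:inv}, truth depends only on the type, and there are finitely many types over a finite set of variables. The type determines the possible types after a test, an assignment, a declaration, or the removal of a variable from scope. So we can compute, by induction on syntax, the set of types that satisfy each formula and the relation on types induced by each program. For a star, take the reflexive transitive closure. This lists the worlds of $\sem\phi$ that satisfy $\alpha$. By Proposition~\ref{prop:upper}, they form a union of orbits under the automorphisms of $\D$, and each orbit is defined by a formula computable from the diagram of $\D$. \qed
\end{proof}

\section{Case Studies}\label{sec:cases}

\subsection{Case Study 1: Integer Arithmetic}

\paragraph{\bf Problem Description.}
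Over $\mathfrak N$, loop-free formulas define exactly the arithmetical relations. We measure what loops add. The \emph{$\omega$-jump} $A^{(\omega)}$ is the join of $A,A',A'',\dots$ We write $\emptyset^{(\omega\cdot k)}$ for the result of applying it $k$ times to $\emptyset$, and $\emptyset^{(\omega^2)}$ for the join of all these sets. We use the standard fact that the first-order theory of $(\mathfrak N,A)$ is Turing equivalent to $A^{(\omega)}$, uniformly in $A$~\cite{Rogers}.

\begin{theorem}
Let the domain be $\mathfrak N$ or $(\mathbb N,0,1,+,<)$. A relation is defined in $\sem\top$ by a formula of $\LD$ iff it is computable from $\emptyset^{(\omega\cdot k)}$ for some $k\in\mathbb N$. The problem whether $\sem\phi\models\alpha$, for $\phi\in\FO$ and $\alpha\in\LD$, is Turing equivalent to $\emptyset^{(\omega^2)}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, we may work with $\I$. The relation $z=x\times y$ is the c.e.\ disjunction, over all numerals $n$, of $x=n\wedge z=0+y+\dots+y$ with $n$ copies of $y$. So it suffices to treat $\mathfrak N$.

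Let $A_k$ be the set of codes of true $\I_k$-sentences. It is defined in $\I_{k+1}$ by the disjunction of $x=\ulcorner\sigma\urcorner\wedge\sigma$ over all $\I_k$-sentences $\sigma$. Conversely, each $J_\kappa$ of $\I_{k+1}$ denotes a relation that is c.e.\ in $A_k$, uniformly in $\kappa$, and is therefore first-order definable in $(\mathfrak N,A_k)$. So $\I_{k+1}$ and first-order logic over $(\mathfrak N,A_k)$ translate effectively into each other.

It follows that $A_{k+1}\equiv_T A_k^{(\omega)}$, and hence $A_k\equiv_T\emptyset^{(\omega\cdot(k+1))}$, uniformly in $k$. Every $\I_k$-definable relation is computable from $A_k$, and every relation computable from $A_k$ is $\I_{k+1}$-definable. This proves the first assertion. The second follows by taking the join of the $A_k$. \qed
\end{proof}
Since $A_{k+1}$ is not computable from $A_k$, no fixed level $\I_k$ can serve as the target of a translation. Likewise, no fixed number of program modalities exhausts $\LD$.

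\subsection{Case Study 2: Cheryl's Birthday Puzzle}

\paragraph{\bf Problem Description.}
In this puzzle~\cite{Cheryl}, Albert ($a$) observes a month $m$ and Bernard ($b$) observes a day $d$. Albert announces that he does not know the date, and that he knows that Bernard does not know it. As in~\cite{BBMR22}, this is the formula
\[
\alpha_a=\neg\mathrm{Kv}_a\,d\wedge K_a\neg\mathrm{Kv}_b\,m,\qquad\text{where }\ \mathrm{Kv}_c\,x=\exists z_{\{c\}}\cdot K_c(z=x).
\]
We let Albert repeat it for as long as it is true. Over $\mathfrak N$, this already escapes first-order logic, without any assignment or declaration.

\begin{proposition}
There is a first-order formula $\phi(m,d)$ over $\mathfrak N$ such that the set of dates in $\sem\phi$ at which $\mathbf{while}\ \alpha_a\ \mathbf{do}\ \mathbf{skip}$ terminates is not first-order definable.
\end{proposition}
\begin{proof}
View a set of dates as a bipartite graph of months and days. The formula $\alpha_a$ holds at a date iff its month has at least two days, each of which is adjacent to another month. So each round deletes whole months, and a surviving month keeps all its days.

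For each sentence $\sigma=\exists x_1\forall x_2\cdots\exists x_{2n-1}\forall x_{2n}\,\pi$ with $n\ge1$, take a separate copy of the tree $\mathbb N^{\le2n}$. Nodes of even length are months, nodes of odd length are days, and each node is adjacent to its children. Give each node $u$ of length $2n$ that satisfies $\pi$ one extra child day, which has no children. Call a month \emph{winning} if it has a child all of whose children are winning. The root is winning iff $\sigma$ is true.

Add two further months and two further days $\star,\star'$. Join $\star$ to all months, and $\star'$ to the two further months. Under a standard coding, the graph is computable, so some $\phi$ defines it. The two further months are never deleted, and every month has at least two days. Hence a month of a tree is deleted exactly when it is the last remaining month adjacent to its parent or to one of its children.

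A winning month of length $2n-2j$ is deleted by round $j+1$. Indeed, by induction, all children of one of its child days are gone after round $j$.

Conversely, if a month $u$ is deleted, then it is winning or its grandparent was deleted in an earlier round. We prove this by induction on the round. If $u$ was the last month of its parent, its grandparent was deleted earlier. Otherwise, $u$ was the last month of one of its child days. The children of that day were deleted in earlier rounds, while their grandparent $u$ was still present. So they are winning, and so is $u$.

A root has no grandparent. Thus the loop terminates at the date formed by the root for $\sigma$ and the day $\star$ iff $\sigma$ is true. Every sentence can be put effectively into the form above, so the claim follows from Tarski's theorem that truth in $\mathfrak N$ is not definable in $\mathfrak N$. \qed
\end{proof}

\section{Related Work}

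\paragraph{\bf SMT-Based Verification of Epistemic Properties.}
The closest work is~\cite{BBMR22}. We take from it the language, the semantics, and the equations for $wp$ and $\tau$ other than the one for loops. Gorogiannis et al.~\cite{GRB17} approximate loops, for programs without tests on knowledge. Further first-order translations are developed in~\cite{BBMR23,BBMR24}. To our knowledge, this line of work contains no characterisation of what loops express, or of the domains over which they can be translated.

\paragraph{\bf Expressiveness and Completeness of Hoare Logics.}
Lipton~\cite{Lipton} and Hungar~\cite{Hungar} describe the expressive domains of classical languages, and arithmetic is among them. Theorem~\ref{thm:cat} is the counterpart for knowledge-based programs. Clarke~\cite{Clarke} shows that certain procedure mechanisms have no sound and relatively complete Hoare logic, using undecidability over finite domains. For those languages, partial correctness over arithmetic still reduces to first-order truth. Theorem~\ref{thm:jump} excludes such a reduction on each domain separately.

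\paragraph{\bf Programs and Infinitary Logic.}
Classical computation over a structure is described by c.e.\ disjunctions of quantifier-free or existential formulas~\cite{Gordon}. Meyer and Parikh~\cite{MP} and Meyer and Tiuryn~\cite{MT} match dynamic logics with constructive infinitary logic and its fragments, by admitting infinite, effectively presented programs. Harel and Kozen~\cite{HK} capture the inductive relations with explicit universal and existential choices. In Theorem~\ref{thm:main}(a), the programs are finite and quantifier-free, yet the disjuncts have unboundedly many variables and alternations. That construction is the main new step here. Once it is available, Theorems~\ref{thm:cat} and~\ref{thm:jump} follow by diagonal and jump arguments of a familiar kind.

Our machine eliminates variables in the manner of Quine~\cite{Quine} and de Bruijn~\cite{dB}. Obtaining a complete language from relations of unbounded arity, or from newly created objects, is an idea from database theory~\cite{CH,AV}. In our setting, the created objects are possible worlds, and the program relates them only through the knowledge of two agents.

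\paragraph{\bf Iteration in Dynamic Epistemic Logics.}
Iterated announcements~\cite{MM} and epistemic planning~\cite{BA} are undecidable. Klein and Rendsvig~\cite{KR} simulate Turing machines by iterated action models, storing the tape in a chain of alternating equivalence classes. Our tree is a version of that chain which branches over the data domain. Neyrand and Pinchinat~\cite{NP} prove undecidability of first-order epistemic planning with quantified postconditions. When $\Th(\D)$ is decidable, Theorem~\ref{thm:jump} amounts to $\Pi^0_1$-completeness, as these results would suggest. They do not address the relative bound for arbitrary theories, or definability. Evaluating a game tree by repeated announcements, as in our second case study, is an idea of van Benthem~\cite{vB}.

\section{Conclusions}

We determined the expressive power of the program-epistemic logic of~\cite{BBMR22} with loops, for at least two agents with perfect recall and domains in a finite signature with two distinct constants. It is that of first-order logic with finitely nested c.e.\ disjunctions. A first-order translation exists exactly over finite and $\omega$-categorical domains, and it is computable over none. One loop with quantifier-free tests of modal depth one suffices for both limits.

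Our general construction needs unbounded recall and two agents, each of whom sees something that the other does not. We leave open the classification of the expressive domains under bounded recall, and for a single agent.

\end{document}
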